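\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\newenvironment{reminder}[1]{\par\medskip\noindent{\bf Reminder of #1 }\em}{\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bits}{\{0,1\}}

\title{Tight Quantum Probe Bounds for\\ Systematic Boolean Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A systematic data structure keeps an $n\times n$ Boolean matrix $A$ unchanged and adds an index of $r$ bits. Larsen and Williams [SODA'17] showed that, when computation is free, a small index lets one evaluate $u^TAv$ and $Av$ over the Boolean semiring with a truly subquadratic number of probes. We ask how far their bounds can be improved if the probes may be made in superposition.

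We determine the answer up to constant factors. Suppose the index is a deterministic function of $A$ and is free to read, and let $n\le r\le cn^2$ for a small constant $c$. Then the optimal number of quantum bit probes is $\Theta(\sqrt{n^3/r})$ for $u^TAv$ and $\Theta(n^2/\sqrt r)$ for $Av$. For $r\le cn^2/\log n$, both lower bounds hold up to a factor $O(\log^{3/2}n)$ even if the index is a quantum state. The main step uses quantum group testing to recover $n$ bits from $O(\sqrt n)$ one-bit queries.

The same bounds are attained when probes to the index are also counted, for $r\le n^{11/9}$ and $r\le n^{4/3}$ respectively. Thus $O(n^{8/9})$ quantum bit probes suffice for $u^TAv$ and $O(n^{4/3})$ suffice for $Av$, polynomially fewer than with Grover search. Finally, the lower bound for $Av$ needs the systematic restriction: by rearranging the matrix, we obtain $O(n^{4/3})$ probes with a single redundant bit.
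\end{abstract}

\section{Introduction}

This paper concerns two kinds of queries to a stored matrix. All matrix products are Boolean, and we identify vectors $u,v\in\bits^n$ with their supports $U,V\subseteq[n]$.

\begin{problem}[Matrix-vector and vector-matrix-vector queries]
Store $A\in\bits^{n\times n}$ so that few memory probes are needed to compute $Av$ for a given $v$, or to compute $u^TAv$ for a given pair $u,v$. The second query asks whether the submatrix $A[U\times V]$ contains a one.
\end{problem}

These queries underlie the online matrix-vector conjecture of Henzinger \emph{et al.}~\cite{HKNS15} and its many consequences for dynamic problems. Larsen and Williams~\cite{LW17} found that they do not require reading most of the matrix. Their data structure keeps $A$ together with a greedily chosen list of all-zero submatrices. With $w$-bit words, they obtained $O(n^{3/2}/\sqrt w)$ cell probes for $u^TAv$ and $O(n^{7/4}/\sqrt w)$ for $Av$.

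A data structure of this form, the unchanged input plus an \emph{index} of $r$ bits, is called \emph{systematic}~\cite{GM07}. Chakraborty, Kamma and Larsen~\cite{CKL18} reduced both the index size and the number of probes for $Av$ to $\tilde O(n^{3/2})$. They also proved that, for $n\le r\le n^2/4$, a classical systematic data structure for $Av$ must read $\Omega(n^3/r)$ entries.

Quantum access gives a second way to avoid reading the matrix. With no index at all, Grover search~\cite{Grover96} computes $u^TAv$ in $O(n)$ probes, and $Av$ takes $O(n^{3/2})$ probes (see~\cite{KSW07}). For $Av$, then, both methods reach the exponent $3/2$. Can the two savings be combined, and where does the improvement stop?

\subsection{Our Results}

We use the quantum version of the model in~\cite{CKL18}. The index is a string $\sigma(A)\in\bits^r$, where $\sigma$ is an arbitrary function. The query algorithm receives the query and $\sigma(A)$ for free. It may apply arbitrary unitaries, and it accesses $A$ through \emph{probes} $\ket{e,z}\mapsto\ket{e,z\oplus A(e)}$, where $e\in[n]^2$ and $z\in\bits$. It must be correct with probability at least $2/3$ on every matrix and query. Its cost is the worst-case number of probes.

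As usual for cell probe bounds, neither preprocessing nor computation is charged. Unless we say otherwise, a probe reads one bit; for $w$-bit probes, our lower bounds should be divided by $w$. Logarithms are in base two, and $c>0$ is a sufficiently small absolute constant.

\paragraph{Tight trade-offs.} Our main theorem settles both problems in this model.

\begin{theorem}\label{main}
Let $n\le r\le cn^2$. The optimal number of quantum probes for a systematic data structure with an $r$-bit index is $\Theta(\sqrt{n^3/r})$ for computing $u^TAv$, and $\Theta(n^2/\sqrt r)$ for computing $Av$.
\end{theorem}

The upper bound for $u^TAv$ comes from running Grover search on the entries that the Larsen--Williams list leaves uncovered. So no index of the same size, however it is built and used, beats their list by more than a constant factor. The lower bounds change little if the index is itself quantum.

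\begin{theorem}\label{qindex}
Let $n\le r\le cn^2/\log n$, and allow the index to be any $r$-qubit mixed state depending on $A$, with a fresh copy supplied for each query. Then $u^TAv$ requires $\Omega(\sqrt{n^3/r}/\log^{3/2}n)$ probes, and $Av$ requires $\Omega(n^2/(\sqrt r\log^{3/2}n))$ probes.
\end{theorem}

Theorem~\ref{qindex} includes randomized classical preprocessing as a special case. In Section~\ref{sec:apps} we also transfer Theorem~\ref{main} to the independent set, vertex cover, dominating set, partial match and 2-CNF queries considered in~\cite{LW17}.

We know of no earlier quantum trade-off for either query. The quantum time-space trade-offs for matrix-vector products in~\cite{KSW07,BKW24} fix the matrix and count probes to the vector. Other systematic lower bounds, such as~\cite{NR20,GHLPY26}, are classical, and work on quantum algorithms with advice has concentrated on problems such as function inversion~\cite{NABT15,CGLQ20}.

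\paragraph{Sublinear queries in the quantum cell probe model.} In the quantum cell probe model~\cite{SV01}, the index has to be probed as well. Theorem~\ref{main} remains tight over a polynomial range of index sizes.

\begin{theorem}\label{charged}
Suppose that every bit probe is counted, whether it goes to $A$ or to the index. There are systematic data structures with an $r$-bit index that compute
\begin{enumerate}
\item[(a)] $u^TAv$ with $O(\sqrt{n^3/r})$ quantum probes, for $n\le r\le n^{11/9}$;
\item[(b)] $Av$ with $O(n^2/\sqrt r)$ quantum probes, for $n\le r\le n^{4/3}$.
\end{enumerate}
In particular, $O(n^{8/9})$ probes suffice for $u^TAv$, and $O(n^{4/3})$ suffice for $Av$.
\end{theorem}

Each submatrix on the Larsen--Williams list takes $2n$ bits to describe. The $O(n^{8/9})$-probe algorithm therefore benefits from the whole list without having enough probes to read even one of its members.

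\paragraph{One redundant bit.} If the matrix need not be stored unchanged, the index can be kept at almost no cost in space.

\begin{theorem}\label{onebit}
For all sufficiently large $n$, there is an encoding of $A$ into $n^2+1$ bits from which $Av$ can be computed with $O(n^{4/3})$ quantum bit probes. For every $w\le n$, there is also an encoding into $n^2+1$ bits from which a deterministic classical algorithm computes $Av$ with $O(n^{3/2}/\sqrt w)$ probes of $w$-bit words.
\end{theorem}

By comparison, a systematic data structure with one index bit needs $\Omega(n^{3/2})$ quantum probes by Theorem~\ref{main}, and $\Omega(n^2/w)$ classical probes by~\cite{CKL18}.

\subsection{Intuition}

The central statement is the lower bound for $u^TAv$. Split the columns into $K$ groups of $\ell\approx n/K$ columns, with indicator vectors $v_1,\ldots,v_K$. The products $Av_1,\ldots,Av_K$ consist of $nK$ ORs on disjoint sets of $\ell$ bits. Choose $K$ so that $nK$ is a large constant times $r$. The argument has three steps.
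\begin{enumerate}
\item The index can be guessed with probability $2^{-r}$. By a strong direct product theorem, computing all the ORs takes $\Omega(nK\sqrt\ell)$ probes even with this tiny success probability. Hence one product $Av_b$ costs $\Omega(n\sqrt\ell)$ probes.
\item A query $u^TAv_b$ returns one bit, so classically $n$ queries are needed to recover $Av_b$. This would give a lower bound of only $\sqrt\ell\approx n/\sqrt r$ per query.
\item However, $u^TAv_b$ is a \emph{group test} on the unknown vector $Av_b$, and a quantum query algorithm can be run on a superposition of vectors $u$. Belovs~\cite{Belovs15} showed that $O(\sqrt n)$ quantum group tests determine the vector. Each query must therefore cost $\Omega(\sqrt{n\ell})=\Omega(\sqrt{n^3/r})$.
\end{enumerate}

In the first step, the use of $\Theta(r/n)$ queries with disjoint supports follows~\cite{CKL18}, and guessing the stored information is standard~\cite{Aaronson05,KSW07}. The third step has a precedent over fields, where quantum vector-matrix-vector and matrix-vector oracles are equivalent~\cite{CHL21}. Group testing has also been used to learn hidden graphs~\cite{MS22}. Our observation is that it gives a reduction between the two data structure problems that keeps the index unchanged and matches the upper bounds.

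For Theorem~\ref{charged}(a), we store the list by rows and columns. Each row or column gets a short label saying which listed submatrices use it. Two labels then tell us whether an entry needs to be probed. Looking for a relevant pair of labels resembles element distinctness~\cite{Ambainis07}, and costs about $n^{2/3}$ label reads.

\section{Tight Bounds for Quantum Matrix-Vector Multiplication}\label{sec:main}

We begin with the proof of the main theorem.

\begin{reminder}{Theorem~\ref{main}}
Let $n\le r\le cn^2$. The optimal number of quantum probes for a systematic data structure with an $r$-bit index is $\Theta(\sqrt{n^3/r})$ for computing $u^TAv$, and $\Theta(n^2/\sqrt r)$ for computing $Av$.
\end{reminder}

We use three published results; theorem numbers refer to the arXiv versions. Let $f$ be a function on a domain $D\subseteq\bits^M$, and let $Q(f)$ be its quantum query complexity with error $1/3$. Define $\gamma(f)$ as the least $B$ for which there are vectors $a_{x,e},b_{x,e}$, indexed by $x\in D$ and $e\in[M]$, such that for all $x,y\in D$,
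\begin{equation}\label{eq:adv}
\sum_e\|a_{x,e}\|^2\le B,\qquad \sum_e\|b_{y,e}\|^2\le B,\qquad
\sum_{e:\,x_e\ne y_e}\ip{a_{x,e}}{b_{y,e}}=
\begin{cases}1&\text{if }f(x)\ne f(y),\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[{\cite[Theorems 1.1 and 3.4, Corollary 5.3]{LMRSS11}}]\label{adv}
For every such $f$ we have $Q(f)=\Theta(\gamma(f))$. Moreover, $f$ can be evaluated on $K$ separate inputs, with total error at most $1/3$, using $O(K\cdot Q(f))$ queries. The implied constants are absolute.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{Belovs15}}]\label{group}
An unknown $x\in\bits^n$ can be determined with probability $2/3$ using $O(\sqrt n)$ quantum queries to the table $u\mapsto\bigvee_i(u_i\wedge x_i)$, where $u$ ranges over $\bits^n$.
\end{theorem}

Belovs states the bound $O(\sqrt k)$ for hidden sets of size at most $k$, with $k$ smaller than the universe. The form above follows by adding one unused element and taking $k=n$.

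\begin{theorem}[{\cite[Theorem 14]{KSW07}}]\label{sdpt}
There are constants $\alpha,\beta\in(0,1]$ such that every quantum algorithm that computes $N$ separate instances of the $\ell$-bit OR function with at most $\alpha N\sqrt\ell$ queries has worst-case success probability at most $2^{-\beta N}$.
\end{theorem}

We record three known consequences of Theorem~\ref{adv}, with their short proofs. Part (a) is the composition argument of~\cite{LMRSS11}. Part (c) is due to Lin and Lin~\cite{LL16}, and the proof is in the style of~\cite{BT20}.

\begin{lemma}\label{tools}
Let $D\subseteq\bits^M$.
\begin{enumerate}
\item[(a)] Let $g=(g_1,\ldots,g_p)$ with $g_k:D\to\bits$, and let $h$ be defined on a set containing $g(D)$. Then $Q(h\circ g)=O(Q(h)\cdot\max_kQ(g_k))$.
\item[(b)] Let $f:D\to\bits$. Suppose there are real vectors $a_{x,e}$ for $x\in f^{-1}(1)$ and $b_{y,e}$ for $y\in f^{-1}(0)$ such that, for all such $x$ and $y$, we have $\sum_e\|a_{x,e}\|^2\le P$, $\sum_e\|b_{y,e}\|^2\le N$ and $\sum_{e:x_e\ne y_e}\ip{a_{x,e}}{b_{y,e}}=1$. Then $Q(f)=O(\sqrt{PN})$.
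\item[(c)] Let $T,G\ge1$. Suppose a deterministic decision tree computes $f$, and on each input in $D$ it reads at most $T$ bits, of which at most $G$ are ones. Then $Q(f)=O(\sqrt{TG})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take optimal solutions $(a^h,b^h)$ and $(a^k,b^k)$ of~\eqref{eq:adv} for $h$ and for each $g_k$. Put $a_{x,e}=\bigoplus_k a^h_{g(x),k}\otimes a^k_{x,e}$, and define $b_{y,e}$ in the same way. Then
\[
\sum_{e:\,x_e\ne y_e}\ip{a_{x,e}}{b_{y,e}}=\sum_{k:\,g_k(x)\ne g_k(y)}\ip{a^h_{g(x),k}}{b^h_{g(y),k}},
\]
which is the value required for $h\circ g$. The sums of squared norms are at most $\gamma(h)\max_k\gamma(g_k)$.

(b) Rescale the two families so that both bounds equal $\sqrt{PN}$. Give a $1$-input $x$ the pair of vectors $a_{x,e}\oplus0$ and $0\oplus a_{x,e}$, in this order. Give a $0$-input $y$ the pair $0\oplus b_{y,e}$ and $b_{y,e}\oplus0$. These satisfy~\eqref{eq:adv}.

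(c) Use one coordinate for each node of the tree, and let $\lambda=(G/T)^{1/4}$. The vector $a_{x,e}=b_{x,e}$ is supported on the nodes of the path of $x$ that read $e$. Its value there is $\lambda$ if $x_e=0$ and $1/\lambda$ if $x_e=1$. Only a node where the paths of $x$ and $y$ separate contributes to the last sum in~\eqref{eq:adv}, and it contributes $1$. So the function mapping an input to its leaf has $\gamma\le T\lambda^2+G/\lambda^2=2\sqrt{TG}$.
\end{proof}

\paragraph{The reduction.} Larsen and Williams pass from $u^TAv$ to $Av$ through the reduction of~\cite{HKNS15}, which cuts the matrix into blocks and builds an index for each. With quantum probes, one index serves both problems.

\begin{theorem}\label{reduction}
If a systematic data structure computes $u^TAv$ with $t$ quantum probes, then $Av$ can be computed with $O(t\sqrt n)$ quantum probes using the same index.
\end{theorem}

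\begin{proof}
Fix a vector $v$ and a value $z$ of the index, and let $D=\sigma^{-1}(z)$. For each $u\in\bits^n$, define $g_u:D\to\bits$ by $g_u(A)=u^TAv$. The query algorithm shows that $Q(g_u)\le t$. Since $g_u(A)=\bigvee_i(u_i\wedge(Av)_i)$, the string $(g_u(A))_u$ is the table of Theorem~\ref{group} for $x=Av$.

Let $h$ map each such table to its $x$, so that $Q(h)=O(\sqrt n)$. By Lemma~\ref{tools}(a), the function $A\mapsto Av$ on $D$ has an algorithm with $O(t\sqrt n)$ probes. This algorithm depends only on $z$ and $v$, so it is a valid query algorithm.
\end{proof}

\paragraph{The lower bounds.} Let $c_0=\beta/4$, with $\beta$ as in Theorem~\ref{sdpt}. We take $c\le c_0$. The next lemma allows quantum side information because we will use it again for Theorem~\ref{qindex}.

\begin{lemma}\label{batch}
Let $n\le r\le c_0n^2$. There are an integer $K$ with $1\le K\le n$ and vectors $v_1,\ldots,v_K$ with the following property. Suppose that, for every $A$, an algorithm given an $r$-qubit state $\rho_A$ outputs $(Av_1,\ldots,Av_K)$ with probability at least $2^{-K}$. Then it makes $\Omega(Kn^2/\sqrt r)$ probes.
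\end{lemma}

\begin{proof}
Let $K=\lceil 2r/(\beta n)\rceil$. Then $K\le 3r/(\beta n)\le n$, so $\ell=\lfloor n/K\rfloor=\Omega(n^2/r)$. Let $v_1,\ldots,v_K$ indicate disjoint sets of $\ell$ columns each. Given $nK$ instances of the $\ell$-bit OR function, write one into each intersection of a row with one of these sets, and fill the rest of $A$ with zeros. The $nK$ output bits are then the values of these instances.

Run the algorithm on the maximally mixed state in place of $\rho_A$. Since $2^{-r}I-2^{-r}\rho_A$ is positive semidefinite, the success probability is at least $2^{-r-K}$ on every input. Our choice of $K$ gives $r\le\beta nK/2$. Also $n\ge1/c_0=4/\beta$, which gives $K\le\beta nK/4$. Hence $2^{-r-K}>2^{-\beta nK}$. By Theorem~\ref{sdpt}, the number of probes exceeds $\alpha nK\sqrt\ell=\Omega(Kn^2/\sqrt r)$.
\end{proof}

Now suppose that $Av$ can be computed with $t$ probes and an $r$-bit index. Answering the queries $v_1,\ldots,v_K$ independently takes $Kt$ probes and succeeds with probability at least $(2/3)^K$. Lemma~\ref{batch} gives $t=\Omega(n^2/\sqrt r)$. By Theorem~\ref{reduction}, computing $u^TAv$ requires $\Omega(\sqrt{n^3/r})$ probes.

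We turn to the upper bounds, which hold for all $1\le r\le n^2$.

\paragraph{Preprocessing for $u^TAv$.} We use the list from~\cite{LW17}. Let $K=\lfloor r/(2n)\rfloor$, and call an entry \emph{covered} if it lies in a submatrix on the list. Start with the empty list. As long as some all-zero submatrix has more than $n^2/(K+1)$ uncovered entries, append it. This happens at most $K$ times.

Call the rows and columns of $A$ its \emph{lines}. The index holds a $K$-bit \emph{label} for each of the $2n$ lines. Bit $k$ of the label is one if the list has a $k$th submatrix and that submatrix uses the line. Two properties follow.
\begin{enumerate}
\item[(P1)] An entry $(i,j)$ is covered exactly when the labels of row $i$ and column $j$ have a common one. Every covered entry is zero.
\item[(P2)] If $u^TAv=0$, then $U\times V$ contains at most $n^2/(K+1)$ uncovered entries.
\end{enumerate}

\paragraph{Query answering for $u^TAv$.} Compute the uncovered entries of $U\times V$ from the index. If there are more than $n^2/(K+1)$, answer $1$. Otherwise, search them for a one using Grover's algorithm. This takes $O(n/\sqrt{K+1})=O(\sqrt{n^3/r})$ probes.

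\paragraph{Preprocessing for $Av$.} Theorem~\ref{reduction} already gives the upper bound $O(n^2/\sqrt r)$, and so completes the proof of Theorem~\ref{main}. We also give a direct construction, a deterministic variant of the greedy methods in~\cite{LW17,CKL18}, since it is needed later.

Let $d\ge1$ be an integer. We grow a set $Z$ of zero entries, initially empty. For a column set $V$, the \emph{list of row $i$} consists of the entries $(i,j)\notin Z$ with $j\in V$, ordered by $j$. Let $z_i(V)$ be the number of zeros before the first one in this list, or the length of the list if it contains no one. While some $V$ satisfies $\sum_i\lfloor z_i(V)/d\rfloor\ge n$, do the following.
\begin{enumerate}
\item Choose integers $0\le k_i\le\lfloor z_i(V)/d\rfloor$ with $\sum_ik_i=n$.
\item For each $i$, add the first $k_id$ entries of the list of row $i$ to $Z$.
\item Append a \emph{record} to the index, consisting of $V$ and the unary string $1^{k_1}0\cdots1^{k_n}0$.
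\end{enumerate}
Each record has $3n$ bits and adds exactly $nd$ new entries to $Z$, so there are at most $n/d$ records. The set $Z$ can be recovered by replaying the records, without looking at $A$. For $d=\lceil3n^2/r\rceil$ they fit into $r$ bits. We pad the index with zeros, which cannot be mistaken for a record.

\paragraph{Query answering for $Av$.} Consider the classical algorithm that scans the list of each row until it meets a one or reaches the end. It computes $Av$, because $Z$ contains only zeros. Since preprocessing has stopped, every $V$ satisfies $\sum_iz_i(V)<2nd$. Therefore
\begin{equation}\label{eq:scan}
\text{the scan reads at most $3nd$ entries, and at most one entry of value $1$ in each row.}
\end{equation}
Apply Lemma~\ref{tools}(c) to the set of matrices with the given index, with $T=3nd$ and $G=n$. We obtain $O(n\sqrt d)$ quantum probes, which is $O(n^2/\sqrt r)$ for $d=\lceil3n^2/r\rceil$.

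\subsection{Applications and Extensions}\label{sec:apps}

In the corollaries below the model is that of Theorem~\ref{main}. The input is stored in the stated form and accessed by quantum bit probes. The index is a deterministic string of $r$ bits that is free to read, with $n\le r\le cn^2$.

\paragraph{Graph queries.} Store an $n$-vertex graph as its adjacency matrix. A query is a vertex set $S$.

\begin{corollary}
Deciding whether $S$ is independent, or whether it is a vertex cover, takes $\Theta(\sqrt{n^3/r})$ probes. Deciding whether $S$ is dominating takes $\Omega(\sqrt{n^3/r})$ and $O(\sqrt{(n^3/r)\log n})$ probes.
\end{corollary}

\begin{proof}
Independence is a vector-matrix-vector query to the adjacency matrix. Conversely, $u^TAv=0$ exactly when $U\cup V$ is independent in the bipartite graph of $A$. Vertex covers are the complements of independent sets.

For the lower bound on domination, add to the bipartite graph of $A$ one vertex adjacent to all columns. Let $S$ consist of this vertex, the columns in $V$, and the rows outside $U$. Then $S$ fails to dominate exactly when $(Av)_i=0$ for some $i\in U$. This is a group test on the complement of $Av$, so the proof of Theorem~\ref{reduction} applies unchanged.

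For the upper bound, let $A$ be the adjacency matrix with ones on the diagonal, and build the index for $Av$. Fix the value of the index and the set $V=S$; this fixes the lists of all rows. Let $f(A)=1$ if some list contains no one, that is, if $S$ is not dominating. We apply Lemma~\ref{tools}(b) with scalars, as in variable-time search~\cite{Ambainis10}. If $f(A)=1$, choose one all-zero list and put $a_{A,e}=1/\sqrt h$ on its $h$th entry, for every $h$. If $f(A')=0$, put $b_{A',e}=\sqrt h$ on the first one of each list, where $h$ is its position in that list. All other values are zero. Exactly one entry contributes to the sum in Lemma~\ref{tools}(b), and it contributes $1$. We may take $P=1+\ln n$ and, by~\eqref{eq:scan}, $N=3nd=O(n^3/r)$.
\end{proof}

\paragraph{Partial matches and 2-CNF formulas.} Store a character of $\{0,1,\star\}$ as two bits, indicating whether it equals $0$ and whether it equals $1$. Store a 2-CNF formula as a table with one bit for each possible clause.

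\begin{corollary}
Finding which of $n$ stored strings in $\{0,1,\star\}^n$ match a query string takes $\Theta(n^2/\sqrt r)$ probes. Evaluating a stored 2-CNF formula with $n$ variables on a query assignment takes $\Theta(\sqrt{n^3/r})$ probes.
\end{corollary}

\begin{proof}
The stored strings form an $n\times2n$ matrix. Multiplying it by the indicator vector of the columns that conflict with the query gives the strings that do not match. Conversely, given $A$, replace ones by $0$ and zeros by $\star$. The $i$th string then matches $v$ exactly when $(Av)_i=0$.

View the clause table as a $2n\times2n$ matrix $A$ indexed by literals, and let $u$ indicate the false literals. The formula is false exactly when $u^TAu=1$. Conversely, given $A$, the formula $\bigwedge_{A(i,j)=1}(\neg u_i\vee\neg v_j)$ is the negation of $u^TAv$.
\end{proof}

\paragraph{Extension to counting and reporting.} Between $u^TAv$ and $Av$ lies the problem of finding up to $k$ nonzero rows of $A[U\times V]$. Counting them is already as hard as reporting them.

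\begin{corollary}
Let $\log n\le k\le n$. Computing $\min\{k,|u\wedge Av|\}$ takes $\Theta(\sqrt{kn^3/r})$ probes, where $|\cdot|$ is the Hamming weight. The same holds for reporting that many nonzero rows of $A[U\times V]$.
\end{corollary}

\begin{proof}
For the upper bound, scan only the rows in $U$ and stop after finding $k$ ones. Then apply Lemma~\ref{tools}(c) with $T=3nd$ and $G=k$.

For the lower bound, we show that any $x\in\bits^n$ can be learned with $O(\sqrt{n/k})$ queries to the table $u\mapsto\min\{k,|u\wedge x|\}\bmod2$. Substituting this for Theorem~\ref{group} in the proof of Theorem~\ref{reduction} turns a $t$-probe counting algorithm into an $O(t\sqrt{n/k})$-probe algorithm for $Av$, and the bound follows. The learning algorithm combines parity queries~\cite{BV97} with the small rotations of interaction-free measurement~\cite{KWHZK95}.

Write $\ket{\phi}=\cos\phi\ket0+\sin\phi\ket1$ for an angle $\phi$. Let $m=\lceil4\sqrt{n/k}\rceil$ and $\theta=\pi/(4m)$. First consider an ideal algorithm. It prepares $n$ qubits in the state $\ket\theta$ and repeats two operations $m$ times: multiply each basis state $\ket u$ by $(-1)^{|u\wedge x|}$, and rotate every qubit by $2\theta$. A qubit with $x_i=1$ moves from angle $\theta$ to $-\theta$ and back in each round. A qubit with $x_i=0$ ends at angle $\theta+\pi/2$. These two final states are orthogonal, so a measurement reveals $x$.

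The real algorithm takes its phases from the table, which agrees with the ideal phase whenever $|u\wedge x|\le k$. At the start of each ideal round, the total squared amplitude on the other $u$ is at most
\[
\binom nk\sin^{2k}\theta\le\left(\frac{\mathrm{e}\,n\theta^2}{k}\right)^k\le8^{-k}\le n^{-3}.
\]
So the final states of the two algorithms are at distance at most $2mn^{-3/2}=O(1/n)$.
\end{proof}

\paragraph{Extension to a quantum index.} A quantum index cannot be fixed to a value, and a query may damage it. We handle this by amplifying and uncomputing, as in~\cite{Aaronson05}.

\begin{reminder}{Theorem~\ref{qindex}}
Let $n\le r\le cn^2/\log n$, and allow the index to be any $r$-qubit mixed state depending on $A$, with a fresh copy supplied for each query. Then $u^TAv$ requires $\Omega(\sqrt{n^3/r}/\log^{3/2}n)$ probes, and $Av$ requires $\Omega(n^2/(\sqrt r\log^{3/2}n))$ probes.
\end{reminder}

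\begin{proof}
Let $\rho_A$ be the index and $t$ the number of probes. By padding, all queries use the same workspace and exactly $t$ probes. Run the query algorithm on $L=\Theta(\log n)$ copies of $\rho_A$ and take the majority answer, with $L$ chosen to make the error at most $n^{-4}$. Deferring measurements, this is a unitary $W_q$ with $Lt$ probes for each query $q$. Let $\ket\Psi$ consist of a purification of $\rho_A^{\otimes L}$ and the blank workspace. The purifying register is used only in the analysis.

Consider the operation that applies $W_q$, XORs the answer into a target register, and applies $W_q^{-1}$. The part of $W_q\ket\Psi$ with a wrong answer has norm at most $n^{-2}$. So, for any state $\ket\xi$ of the remaining registers, the result on $\ket\xi\ket\Psi$ is within distance $2n^{-2}$ of the state obtained by XORing the correct answer and leaving $\ket\Psi$ alone. The same bound holds when the operation is controlled by a superposition of queries, since the errors for different $q$ are orthogonal. We have thus simulated a call to an exact query oracle with $2Lt$ probes. By the triangle inequality, simulating $C$ calls with the same $\ket\Psi$ changes the final state by at most $2Cn^{-2}$.

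Take $K$ and $v_1,\ldots,v_K$ from Lemma~\ref{batch}, applied with $rL$ in place of $r$. This is allowed because $rL\le c_0n^2$ when $c$ is small. An exact matrix-vector oracle gives all the products $Av_b$ in $C=K$ calls. By Theorems~\ref{adv} and~\ref{group}, an exact vector-matrix-vector oracle gives them with probability $2/3$ in $C=O(K\sqrt n)$ calls. In both cases $2Cn^{-2}=O(n^{-1/2})$, so the simulation succeeds with probability at least $1/2\ge2^{-K}$. It needs only the $rL$-qubit state $\rho_A^{\otimes L}$. Lemma~\ref{batch} now gives $2CLt=\Omega(Kn^2/\sqrt{rL})$, which proves both bounds.
\end{proof}

\subsection{Sublinear Queries in the Quantum Cell Probe Model}

We now count probes to the index too.

\begin{reminder}{Theorem~\ref{charged}}
Suppose that every bit probe is counted. There are systematic data structures with an $r$-bit index that compute (a) $u^TAv$ with $O(\sqrt{n^3/r})$ quantum probes, for $n\le r\le n^{11/9}$, and (b) $Av$ with $O(n^2/\sqrt r)$ quantum probes, for $n\le r\le n^{4/3}$.
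\end{reminder}

For part (b), read the entire index and apply Theorem~\ref{main}. The extra $r$ probes are within the bound when $r\le n^{4/3}$. The rest of this section proves part (a).

\paragraph{Preprocessing.} Store $A$ and the $K$-bit labels of its $2n$ lines, with $K=\lfloor r/(2n)\rfloor$ as before. If $K=0$, Grover search suffices, so assume $K\ge1$.

\paragraph{Query answering.} Fix the query $(U,V)$. Let $D$ be the set of all memory contents that preprocessing can produce, and let $f:D\to\bits$ be the answer to the query. We construct vectors for Lemma~\ref{tools}(b). The construction is Belovs's learning graph for element distinctness~\cite{Belovs12}, followed by one stage whose cost is controlled by (P2).

Let $s=\lceil n^{2/3}\rceil$ and $B=\binom{2n-2}{s}$. We may assume $s\le n-1$, so that $\binom{2n}{s}\le4B$ and $\binom{2n}{s+1}\le8nB/s$. We define four types of \emph{steps}. Each step has a \emph{position} $e$ in memory and a \emph{history}, which is a set of positions.
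\begin{enumerate}
\item A step of type 1 is given by a set $W$ of $s$ lines and a position $e$ in one of their labels. Its history consists of the positions in these labels that precede $e$ in memory.
\item A step of type 2 is given by a set $W$ of $s$ lines and a position $e$ in the label of a line outside $W$. Its history consists of the labels of $W$ and the positions before $e$ in its own label.
\item A step of type 3 is defined like one of type 2, but with a set of $s+1$ lines.
\item A step of type 4 is given by an entry $e=(i,j)\in U\times V$ and a set $W$ of $s$ lines other than row $i$ and column $j$. Its history consists of the labels of $W$, row $i$ and column $j$.
\end{enumerate}
For $y\in D$, a step of type 4 is \emph{live} if its entry is uncovered according to the labels in $y$. Steps of the other types are always live. If $f(y)=0$, the number of live steps of type $p$ is at most $N_p$, where
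\[
N_1=4sKB,\qquad N_2=8nKB,\qquad N_3=\frac{16n^2KB}{s},\qquad N_4=\frac{n^2B}{K+1}.
\]
The last bound is property (P2).

For each $x$ with $f(x)=1$, fix an entry $(i,j)\in U\times V$ that equals one in $x$. Each of the $B$ sets $W$ of $s$ lines other than row $i$ and column $j$ determines a \emph{path} of steps. The path reads the labels of $W$ (type 1), then the label of row $i$ (type 2, with set $W$), then the label of column $j$ (type 3, with $W$ and row $i$ as its set), and finally the entry $(i,j)$ (type 4). It has $L_p$ steps of type $p$, where $L_1=sK$, $L_2=L_3=K$ and $L_4=1$. The history of a step on the path is exactly the set of positions of the earlier steps. Since $i$ and $j$ are fixed, the $B$ paths of $x$ share no steps.

Take an orthonormal basis with one vector for each pair consisting of a step and an assignment to its history. Write $\ket{\tau,x}$ for the basis vector of the step $\tau$ and the restriction of $x$ to its history. For a step $\tau$ of type $p$, let $\lambda_\tau=(L_p/(BN_p))^{1/4}$. For $f(x)=1$ and $f(y)=0$, define
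\[
a_{x,e}=\sum_{\substack{\tau\text{ on a path of }x\\ \text{with position }e}}\frac{1}{B\lambda_\tau}\ket{\tau,x},
\qquad\qquad
b_{y,e}=\sum_{\substack{\tau\text{ live for }y\\ \text{with position }e}}\lambda_\tau\ket{\tau,y}.
\]

Consider the sum $\sum_{e:x_e\ne y_e}\ip{a_{x,e}}{b_{y,e}}$. A step on a path of $x$ contributes $1/B$ if it is live for $y$, the two memories agree on its history, and they differ at its position. Otherwise it contributes nothing. The memories differ at $(i,j)$, so each path has a first step at which they differ, and only this step can contribute. It is also live. This is clear for types 1 to 3. If it has type 4, then row $i$ and column $j$ have the same labels in $x$ and $y$, and by (P1) these labels leave $(i,j)$ uncovered because that entry is one in $x$. Each of the $B$ paths therefore contributes $1/B$, and the sum is $1$.

By the choice of $\lambda_\tau$, both $\sum_e\|a_{x,e}\|^2$ and $\sum_e\|b_{y,e}\|^2$ are at most
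\[
\sum_{p=1}^4\sqrt{\frac{L_pN_p}{B}}
=2sK+K\sqrt{8n}+\frac{4nK}{\sqrt s}+\frac{n}{\sqrt{K+1}}
=O\!\left(\frac{r}{n^{1/3}}+\sqrt{\frac{n^3}{r}}\right).
\]
Lemma~\ref{tools}(b) gives an algorithm with this many probes that depends only on the query. The second term dominates when $r\le n^{11/9}$, which proves Theorem~\ref{charged}.

\subsection{A Data Structure with One Redundant Bit}

Every record in the index for $Av$ identifies more zeros than it has bits, once $d$ exceeds a constant. The cells that held those zeros can be reused.

\begin{reminder}{Theorem~\ref{onebit}}
For all sufficiently large $n$, there is an encoding of $A$ into $n^2+1$ bits from which $Av$ can be computed with $O(n^{4/3})$ quantum bit probes. For every $w\le n$, there is also an encoding into $n^2+1$ bits from which a deterministic classical algorithm computes $Av$ with $O(n^{3/2}/\sqrt w)$ probes of $w$-bit words.
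\end{reminder}

\paragraph{Preprocessing.} Build the index for $Av$ with a parameter $d\ge8$, and let $p\le n/d$ be its number of records. Form a \emph{header} by writing a flag $1$ before each record and a flag $0$ at the end. Its length is $h+1$, where $h=p(3n+1)$.

Lay out one spare bit followed by the entries of $A$, and overwrite the first $h+1$ bits with the header. This displaces $h$ entries. Since $|Z|=pnd\ge2h$, at least $h$ positions of $Z$ lie outside the header. Write the displaced entries, in order, into the first $h$ of these positions.

\paragraph{Query answering.} Read the header, which has $O(1+n^2/d)$ bits, and recover $Z$. Every entry in $Z$ is known to be zero, and every other entry has a known location. So a probe to $A$ can be simulated with $O(1)$ probes to the encoding.

The quantum algorithm for $Av$ then costs $O(n^2/d+n\sqrt d)$ probes in total, which is $O(n^{4/3})$ for $d=\lceil n^{2/3}\rceil$. By~\eqref{eq:scan}, the classical scan costs $O(n^2/(dw)+nd)$ word probes in total, which is $O(n^{3/2}/\sqrt w)$ for $d=8\lceil\sqrt{n/w}\rceil$. This proves Theorem~\ref{onebit}.

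\section{Conclusion}

For systematic data structures with a deterministic index that is free to read, the greedy list of Larsen and Williams is optimal against quantum bit probes, up to a constant factor. By Theorem~\ref{reduction}, this is true for both $u^TAv$ and $Av$, and the costs of the two queries differ by a factor $\Theta(\sqrt n)$.

When probes to the index are counted, we do not know whether the trade-offs continue beyond $r=n^{11/9}$ and $r=n^{4/3}$. For unrestricted data structures of polynomial size, the best quantum lower bound we know for $u^TAv$ is $\Omega(\sqrt n/\log n)$ bit probes. It follows from the communication complexity of disjointness~\cite{Razborov03} by taking $A$ diagonal. Where between $\sqrt n$ and $n^{8/9}$ does the answer lie? It would also be good to remove the logarithmic loss from Theorem~\ref{qindex}, and to find the exact dependence on the word size.

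Finally, our upper bounds count probes and say nothing about running time. To make them fast, one would have to search the uncovered entries of a query without first listing them. This is the same orthogonal vectors problem that limits the word-RAM algorithm of~\cite{LW17}.

\end{document}
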